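# Time–Space Lower Bounds for the Singular Vectors of Noisy Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $X$ be an $M\times N$ matrix, $N\le M=O(N)$, equal to a bounded deterministic matrix plus Gaussian noise of variance $1/N$. We study algorithms that hold $S$ bits, $N\le S=o(N^2)$, and read the rows of $X$ in any order, adaptively and with repetitions. With $L=\log(N^2/S)$, we prove that computing a singular vector to a small accuracy $\varepsilon$ takes at least $cN\min\{\log(1/\varepsilon),L/\log L\}$ reads. The same bound holds for well-conditioned least squares. The power method attains the first term when it has a constant spectral gap and a warm start. In the Gaussian model with $r$ spikes and $S\ge Nr$, even a nonvanishing overlap with the spikes takes $cNL/\log L$ reads. For this last result, either the order of reading is independent of the data, or it is adaptive and $L$ is replaced by $\min\{L,\log r\}$, assumed large.

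## 1 Introduction

Let $A$ be a deterministic $M\times N$ matrix and let $Z$ have independent $\mathcal N(0,1/N)$ entries. The rows of
$$X:=A+Z \tag{1.1}$$
are $M$ noisy samples. We fix a constant $C_0\ge1$ and assume $N\le M\le C_0N$ and $\|A\|\le C_0$. We ask how many rows must be read to find singular vectors of $X$ when $X$ does not fit in memory. The terms are as follows.

- An *algorithm with $S$ bits and $T$ reads* has a state in $\{0,1\}^S$. At each of $T$ steps it chooses a row index as a function of its state and receives that row exactly. It then replaces its state by a function of the state and the row. The output is a function of the last state.
- These functions are arbitrary measurable maps. They may depend on the step, on $A$, and on a random seed independent of the data.
- The algorithm is *non-adaptive* if the indices depend only on the step and the seed. Random reshuffling and sampling with replacement are examples.

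With enough memory to store $X$, $M$ reads suffice. With less, one uses iterations such as the power method, variance-reduced PCA [19] or the randomized Kaczmarz method [22]. These read a typical row a logarithmic number of times. We show that rereading is necessary, whatever the algorithm computes.

Attal and Allez [3] computed the overlaps between the singular vectors of (1.1) and those of one macroscopic submatrix, and proposed incremental PCA as an application. An incremental algorithm sees a succession of submatrices and carries a summary from each to the next. We bound what such a succession can achieve when the submatrices consist of rows, may overlap, and may be chosen by the algorithm. We do not use the formulas of [3].

Known lower bounds for these problems restrict the access to the data. Simchowitz, El Alaoui and Recht [21] and Braverman, Hazan, Simchowitz and Woodworth [8] treat algorithms that make only matrix–vector products. In one-pass PCA, a logarithmic factor appears in the upper bound of [14] and in the phase transition of Oja's algorithm [9]. Memory lower bounds for related spectral problems are proved in [10, 11, 17], for one pass or for repeated passes in a fixed order. For regression with subquadratic memory, Sharan, Sidford and Valiant [20] proved that order $N\log\log(1/\varepsilon)$ samples are needed, and [16] obtains $N\log(1/\varepsilon)$. There every sample is fresh and is seen once. A fixed order lets one divide the rows among a few parties who seldom communicate. This reduction is lost once the order changes between passes.

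For unrestricted access, the method of Borodin and Cook [6], applied to linear algebra by Abrahamson [1], needs the memory to be smaller than the output. With larger memory, superlinear bounds are known for discrete problems such as quadratic forms over finite fields and element distinctness [2, 4, 5]. We know of no such bound for approximating a singular vector or solving a well-conditioned least squares problem.

We borrow three ideas. Cutting a computation at checkpoints, and grouping variables by the times at which they are read, comes from [4, 5, 7]. Lemma 1 adapts the density-restoring partition of Göös, Pitassi and Watson [12]. Our backward induction resembles round elimination [15]. The new step is to attach to each group of rows a small subspace that describes what the memory knows about that group. This subspace can be computed from the recorded states and a small fraction of the rows, and we show that the next submatrix cannot improve these subspaces much.

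Section 2 describes what a computation reveals about a submatrix. Section 3 states the results, and the appendices contain the proofs. Put $L=\log(N^2/S)$, assumed large, with $S\ge N$. For general $A$ and any algorithm, a singular vector of small accuracy $\varepsilon$ requires (Theorem 1)
$$T\ \ge\ c\,N\,\min\Big\{\log\frac1\varepsilon\,,\ \frac{L}{\log L}\Big\}.$$
With $r$ unknown Gaussian spikes and $S\ge Nr$, a nonvanishing overlap requires (Theorem 2)
$$T\ \ge\ c\,N\,\frac{L}{\log L}.$$
The second bound holds for non-adaptive algorithms. It holds for all algorithms if $L$ is replaced by $\min\{L,\log r\}$ and this is large.

## 2 Submatrices and Memory Dynamics

We write $|\cdot|$ for Euclidean and Frobenius norms, $\|\cdot\|$ for the operator norm, and $P_E$ for the orthogonal projection on $E$. The submatrices with rows in and outside a set $I$ are $X_I$ and $X_{-I}$. Constants $c,C$ depend only on $C_0$. We always have $N\le S\le N^2e^{-L}$ with $L$ large, so $L\le\log N$ and $N$ is large. We condition on the seed throughout.

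We use three standard facts [23]. Lipschitz functions of Gaussian vectors have Gaussian concentration. A standard Gaussian $k\times l$ matrix has norm at most $\sqrt k+\sqrt l+x$ except with probability $e^{-x^2/2}$. Finally, $\mathbb P(\chi^2_d\le ud)\le(ue^{1-u})^{d/2}$ for $u<1$.

Fix a small constant $\delta\le1/12$ and a large integer $D\le L/(100\log L)$. Set
$$m:=\lfloor\delta N/D\rfloor,\qquad Q:=(eD)^D\le L^D\le e^{L/100}. \tag{2.1}$$
An algorithm with $T\le\delta DN/2$ can be padded to make exactly $D^2m$ reads. We cut these into $D^2$ *windows* of $m$ reads, and group the windows into $D$ *epochs* of $D$ windows. Let $G_w$ be the set of rows read in window $w$, and $\mathcal G_t$ the set read in epoch $t$. Thus $|\mathcal G_t|\le\delta N$.

The *transcript* $\Pi_t$ lists, for each window of the first $t$ epochs, the set $G_w$ and the state at the end of the window. It takes at most $2^{D^2(S+M)}$ values. For each value $\pi$,
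$$\{\Pi_t=\pi\}=\bigcap_{w\le tD}\{X_{G_w}\in\mathcal C_w^\pi\}. \tag{2.2}$$
The $w$-th event says that, started from the listed state, window $w$ reads the listed set and ends in the listed state.

Call a row *heavy* if it belongs to more than $D$ of the listed sets. There are at most $\delta N$ heavy rows. Group the other rows into *classes* according to the windows that contain them. There are at most $\sum_{j\le D}\binom{D^2}{j}\le Q$ classes.

If $B$ is a subset of a class, its *neighbourhood* $\mathcal N(B)$ is the union of $B$ and the sets $G_w$ that contain it. Hence $|\mathcal N(B)|\le\max\{|B|,\delta N\}$. Equation (2.2) gives the following property.

> **Locality.** Given $X_{-B}$, the event $\{\Pi_t=\pi\}$ is either empty or equal to $\{X_B\in\Omega\}$. The *slice* $\Omega$ is defined by the constraints of the windows containing $B$. It depends only on $\pi$, $B$ and $X_{\mathcal N(B)\setminus B}$.

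A slice can be a very irregular set. The next lemma, proved in Appendix A, divides it into pieces on which no test event is much more likely than it was a priori.

**Lemma 1.** *Let $\gamma$ be a probability measure, $\kappa>0$, $J\ge1$ an integer, and $\mathcal T$ a countable set of tests. Suppose each sequence $(\tau_1,\dots,\tau_l)$ of tests, $1\le l\le J$, has an event $\Gamma$ and a weight $q\ge q_0>0$ such that*
$$\gamma\Big(\bigcap_{j\le l}\Gamma(\tau_1,\dots,\tau_j)\Big)\le\prod_{j\le l}q(\tau_1,\dots,\tau_j). \tag{2.3}$$
*Then any event $\Omega$ is the disjoint union of a remainder of measure at most $e^{-\kappa J}$ and finitely many pieces. Each piece $\Omega'$ is labelled by a sequence $\boldsymbol\tau$ of fewer than $J$ tests, and*
$$\gamma\big(\Gamma(\boldsymbol\tau,\tau)\mid\Omega'\big)\le e^\kappa q(\boldsymbol\tau,\tau)\qquad\text{for all }\tau\in\mathcal T. \tag{2.4}$$
*If $\Omega$ is the whole space, there is one piece and its label is empty. If $\Omega$ depends measurably on a parameter, so does the partition.*

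We apply this to slices. By locality, the label of the piece containing $X_B$ is a function of $\Pi_t$, $B$ and $X_{\mathcal N(B)}$.

## 3 Cost of the Singular Vectors

### 3.1 The General Case

Fix a deterministic unit vector $b\in\mathbb R^N$. Call $x$ an *$\varepsilon$-solution* if $|x|=1$ and
$$|X^TXx-\lambda x-\mu b|\le\varepsilon\quad\text{for some }\lambda,\mu\in[-C_0,C_0]. \tag{3.1}$$
After enlarging $C_0$, a unit vector within distance $\varepsilon$ of any right singular vector is a $C\varepsilon$-solution with $\mu=0$, except with probability $e^{-N}$.

**Theorem 1.** *There are $c,\varepsilon_0,L_0>0$, depending only on $C_0$, with the following property. In the model (1.1), let $S\ge N$, $L=\log(N^2/S)\ge L_0$ and $\varepsilon\le\varepsilon_0$. An algorithm with $S$ bits and*
$$T\le cN\min\{\log(1/\varepsilon),\,L/\log L\}$$
*reads, adaptive or not, outputs an $\varepsilon$-solution with probability at most $e^{-\sqrt N}$.*

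In particular, no algorithm has $O(N)$ reads, $o(N^2)$ bits and vanishing error.

The first term of the bound is sharp. Take $M=2N$ and $A=10uv^T$ with known unit vectors $u,v$. With high probability $\|Z\|\le5/2$. Then the first singular value is at least three times the second, and $|\langle v,v_1\rangle|\ge1/2$ for the leading right singular vector $v_1$. The power method started at $v$ needs $O(\log(1/\varepsilon))$ sweeps through the rows and $O(N\log(N/\varepsilon))$ bits. This has two consequences.

- If $S\ge CN\log N$ and $\varepsilon$ is small with $\varepsilon\ge e^{-L/\log L}$, the optimal number of reads is $\Theta(N\log(1/\varepsilon))$.
- If $\varepsilon=N^{-\alpha}$ and $S=N^\beta$ with $\alpha>0$ and $1<\beta<2$, it lies between constant multiples of $N\log N/\log\log N$ and $N\log N$.

The same conclusions hold for least squares. Take $M=2N$, $A=0$, and write $X=[X^\circ\,|\,y]$. The minimizer $x^\circ$ of $|X^\circ x-y|$ has bounded norm with high probability, and $X^TX(x^\circ,-1)$ is a bounded multiple of the last coordinate vector. Take that coordinate vector as $b$. An $\varepsilon$-approximation of $x^\circ$ then gives a $C\varepsilon$-solution after normalization. Gradient descent gives the upper bound.

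The proof rests on a small-ball estimate. Let $a$ be an integer, $p=a/N$, and $B$ a set of rows with $a/2\le|B|\le a$. For $x,w\in\mathbb R^N$ and a subspace $Y$, define
$$\Gamma(x,w,Y):=\big\{|h|^2+p^{-1}|Z_Bh|^2<s^2\operatorname{dist}(x,Y)^2\big\},\qquad h:=X_B^TX_Bx-w. \tag{3.2}$$
On this event, $w$ predicts $X_B^TX_Bx$ unusually well.

**Lemma 2.** *There is an absolute constant $s>0$ such that the following holds for $a$ large, $p$ small and $l\le a/8$. For deterministic pairs $(x_j,w_j)_{j\le l}$ and $Y_j=\operatorname{span}(x_1,\dots,x_j)$,*
$$\mathbb P\Big(\bigcap_{j\le l}\Gamma(x_j,w_j,Y_{j-1})\Big)\le e^{-20al}.$$

Lemma 2 is proved in Appendix B. Together with Lemma 1, it attaches a small subspace to each group of rows. An approximate solution predicts the contribution to $X^TXx$ of every group that was not needed to compute it. It must therefore lie close to the subspace that one of these groups had an epoch earlier. That subspace involves few rows, so the argument can be repeated. Appendix C shows that each repetition loses only a constant factor in accuracy.

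### 3.2 The Spiked Case

We now show that rereading is needed even for a rough answer when the signal is unknown. Let
$$X=\sqrt\theta\,UV^T+Z,\qquad0<\theta\le C_0, \tag{3.3}$$
where $U$ is $M\times r$, $V$ is $N\times r$, and all entries of $U,V,Z$ are independent $\mathcal N(0,1/N)$. As before, $N\le M\le C_0N$. The algorithm does not know $U$ or $V$. It outputs a matrix $W$ with orthonormal columns $w_1,\dots,w_r\in\mathbb R^N$. Let $\sigma_k$ and $v_k$ be the singular values and right singular vectors of $X$.

**Theorem 2.** *Let $S\ge Nr$, and consider either*

*(a) any algorithm, with $L=\log\min\{r,N^2/S\}$; or*

*(b) a non-adaptive algorithm, with $r\ge1$ and $L=\log(N^2/S)$.*

*There are $c,L_0>0$, depending only on $C_0$, such that if $L\ge L_0$ and $T\le cNL/\log L$, then*
$$\mathbb P\Big(\frac1r|W^TV|^2>e^{-L/3}\Big)\le e^{-N^{1/3}}. \tag{3.4}$$
*Moreover, for $0<\zeta\le1$,*
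$$\mathbb E\Big[\frac1r\sum_{i\le r}\ \sum_{k:\,\sigma_k\ge1+\sqrt{M/N}+\zeta}\langle w_i,v_k\rangle^2\Big]\le C\zeta^{-2}e^{-L/3}+Ce^{-c\zeta^2N}. \tag{3.5}$$

Suppose $\theta\ge49$ and $r=o(N)$. Weyl's inequality gives $\sigma_r\ge2\sigma_{r+1}$ with high probability, and for fixed $\zeta$ the inner sum in (3.5) runs over exactly the top $r$ singular vectors. Subspace iteration finds their span in $O(\log N)$ sweeps [13]. Hence for $r=N^\alpha$ and $S=N^\beta$, with $\alpha>0$ and $1+\alpha<\beta<2$, it is optimal among all algorithms up to a factor $O(\log\log N)$.

The proof, in Appendices D to F, runs forward in time. It follows the overlap of $U$ with the subspaces attached to the classes, and shows that an epoch multiplies this overlap by at most a power of $L$.

Three questions remain open. We do not know whether the factor $\log L$ can be removed. We do not know whether (b) holds for adaptive algorithms when $r=1$. Our results also do not cover algorithms that read single entries.

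## Appendices

### A Partition of a Slice

We prove Lemma 1 by removing pieces one at a time. Let $\Omega_0$ be what is left of $\Omega$. If $\gamma(\Omega_0)\le e^{-\kappa J}$, declare it the remainder and stop. Otherwise call a sequence of length $l\le J$ *admissible* if
$$\gamma\Big(\Omega_0\cap\bigcap_{j\le l}\Gamma(\tau_1,\dots,\tau_j)\Big)\ge e^{\kappa l}\,\gamma(\Omega_0)\prod_{j\le l}q(\tau_1,\dots,\tau_j). \tag{A.1}$$
The empty sequence is admissible. By (2.3), an admissible sequence has $e^{\kappa l}\gamma(\Omega_0)\le1$. Hence $l<J$, and $l=0$ if $\Omega_0$ is the whole space.

In a fixed enumeration, take the first admissible sequence of maximal length. Remove the set on the left of (A.1) as a piece with this label. No extension of the label is admissible, which gives (2.4).

Each piece has measure at least $\min\{1,q_0\}^Je^{-\kappa J}$, so the process ends. Every choice is determined by countably many comparisons of measures, so the construction is measurable in any parameter. ∎

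In both applications the tests have rational coordinates and the events are given by strict inequalities. Fatou's lemma then extends (2.4) to a last test $\tau$ with real coordinates.

### B Small-Ball Estimate

We prove Lemma 2. If $x_j\in Y_{j-1}$ for some $j$, the event is empty, so assume otherwise. Put
$$E_j:=A_BY_l+Z_BY_j,\qquad\mathcal F_j:=\sigma(Z_BP_{Y_j},\,P_{E_j}Z_B).$$
These $\sigma$-fields increase and are generated by successive products of $Z_B$ or $Z_B^T$ with vectors that are already known. By Gaussian conditioning, given $\mathcal F_j$ the block $P_{E_j}^\perp Z_BP_{Y_j}^\perp$ is still centred Gaussian, with independent coordinates of variance $1/N$.

Fix $j$. Rescale $(x_j,w_j)$ so that $y=P_{Y_{j-1}}^\perp x_j$ has norm one. Let $e=P_{E_{j-1}}^\perp Z_By$. Given $\mathcal F_{j-1}$, this is a centred Gaussian vector in a space of dimension at least $a/2-2l\ge a/4$. Since $e$ is orthogonal to $Z_BY_{j-1}$,
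$$k:=Z_B^Te/|e|=|e|\,y+g,$$
where, given $\mathcal F_{j-1}$ and $e$, the vector $g$ is $\mathcal N(0,P_{Y_j}^\perp/N)$.

The vector $X_Bx_j-e$ is $\mathcal F_{j-1}$-measurable and lies in $E_{j-1}$. Therefore the residual in (3.2) has the form
$$h=|e|\,g+h_0,$$
with $h_0$ determined by $\mathcal F_{j-1}$ and $e$. The event $\Gamma(x_j,w_j,Y_{j-1})$ is contained in the $\mathcal F_j$-measurable event
$$\Gamma_j':=\{|h|<s,\ |\langle k,h\rangle|<s\sqrt p\}.$$

For small $p$, outside conditional probability $e^{-cN}+2e^{-49a/2}\le e^{-21a}$, we have $|g|^2\ge1/2$ and $|\langle g,h_0\rangle|\le7\sqrt p\,|h_0|$. Suppose these bounds and $\Gamma'_j$ hold. Then $|h_0|\le s+|e||g|$, and
$$\langle k,h\rangle=|e|\langle y,h\rangle+|e||g|^2+\langle g,h_0\rangle$$
implies
$$|e|\,\big(|g|^2-7\sqrt p\,|g|-s\big)\le8s\sqrt p.$$
If $p\le10^{-4}$ and $s\le1/10$, it follows that $|e|\le32s\sqrt p$. This has conditional probability at most $(Cs^2)^{a/8}$, which is below $e^{-21a}$ for a small absolute $s$.

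Thus $\mathbb P(\Gamma'_j\mid\mathcal F_{j-1})\le e^{-20a}$. Multiplying over $j$ proves the lemma. ∎

### C Backward Induction in the General Case

We prove Theorem 1. Take $\delta=1/12$ and
$$D=\big\lfloor c_1\min\{\log(1/\varepsilon),L/\log L\}\big\rfloor,$$
where $c_1\le1/100$ is fixed at the end. Taking $\varepsilon_0$ small and $L_0$ large makes $D$ large. Increasing $\varepsilon$ only enlarges the set of solutions, so we may assume $\varepsilon=e^{-D/c_1}$. Set
$$a=\lfloor\delta N/Q\rfloor,\qquad H=D^2(S+M),\qquad J=\lceil H/a\rceil.$$
By (2.1), $a\ge cN^{0.99}$ and $J/a\le CD^2Q^2e^{-L}$. Since $\log(1/\varepsilon)\le L$, for large $L$ we have
$$J\le a/8,\qquad(3C_0/\varepsilon)^{J+2}\le e^a.$$

#### C.1 The subspaces

Given $\Pi_t$, cut each class into blocks of $a$ rows in increasing order, discarding fewer than $a$ rows per class. The blocks cover all but $2\delta N$ rows. A *cell* is any subset of a block with at least $a/2$ rows. There are at most $M2^a\le e^a$ cells.

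For $t<D$ and a cell $B$ of $\Pi_t$, apply Lemma 1 to its slice, with $\gamma$ the law of $X_B$ and $\kappa=10a$. The tests are rational pairs $(x,w)$. The event of a sequence is $\Gamma(x_l,w_l,Y_{l-1})$ and its weight is $e^{-20a}$. Lemma 2 gives (2.3).

Let $Y_{t,B}$ be the span of the vectors $x_j$ in the label of the piece containing $X_B$. On the remainder, let $Y_{t,B}=\{0\}$. For $t=D$, let $Y_{D,B}$ be the span of the output $\hat x$. Then:

- $\dim Y_{t,B}\le J$;
- $Y_{t,B}$ is a function of $(\Pi_t,B,X_{\mathcal N(B)})$;
- $Y_{0,B}=\{0\}$.

#### C.2 A list of predictions

Let $1\le t\le D$ and let $B$ be a cell of $\Pi_{t-1}$. We build a list $\mathcal L_{t,B}$ from $(\Pi_{t-1},B,X_{-B})$ alone.

Simulate epoch $t$. If it asks for a row of $B$, the list is empty. Otherwise the simulation gives $\Pi_t$, and hence $Y_{t,B'}$ for each cell $B'$ of $\Pi_t$ with $\mathcal N(B')\cap B=\emptyset$. List all pairs
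$$(x,w),\qquad w=\lambda x+\mu b-X_{-B}^TX_{-B}\,x,$$
where $x$ belongs to an $\varepsilon$-net of the unit ball of one of these subspaces, and $\lambda,\mu$ belong to an $\varepsilon$-net of $[-C_0,C_0]$. The list has at most $e^{2a}$ elements.

Fix a value $\pi$ of $\Pi_{t-1}$ and a cell $B$ of $\pi$, and condition on $X_{-B}$. The list is constant on the slice. By Lemma 1, the probability that $\Pi_{t-1}=\pi$ and that $\Gamma(x,w,Y_{t-1,B})$ occurs for some listed pair is at most
$$e^{2a}e^{-10a}\,\mathbb P(\Pi_{t-1}=\pi)+e^{-10aJ}.$$
Sum over at most $e^a$ cells, at most $e^H$ values of $\pi$, and over $t$. Outside probability $2De^{-7a}+e^{-N}\le e^{-\sqrt N}$, we obtain $\|Z\|\le C$ and
$$\Gamma(x,w,Y_{t-1,B})\ \text{ fails for all }t,\ B\text{ and }(x,w)\in\mathcal L_{t,B}. \tag{C.1}$$

#### C.3 Removing an epoch

Work on this event, and suppose that $\hat x$ is an $\varepsilon$-solution. Let
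$$\rho_t:=\min_B\operatorname{dist}(\hat x,Y_{t,B}),$$
the minimum being over the cells of $\Pi_t$. Then $\rho_D=0$ and $\rho_0=1$.

Let $B'$ attain $\rho_t$. Choose a net point $x\in Y_{t,B'}$ with $|x-\hat x|\le\rho_t+\varepsilon$, and round the scalars in (3.1) to the net. The residual $h=X^TXx-\lambda x-\mu b$ satisfies $|h|\le C(\rho_t+\varepsilon)$.

The set $R=\mathcal G_t\cup\mathcal N(B')$ has at most $2\delta N$ rows. There are at least $(1-2\delta)N/a$ blocks of $\Pi_{t-1}$, and at most $4\delta N/a$ of them have more than half their rows in $R$. Removing $R$ from the others gives at least $1/(2p)$ disjoint cells. One of these cells, $B$, satisfies
$$|Z_Bh|^2\le2p\,\|Z\|^2|h|^2.$$
Since $B$ avoids $R$, the pair $(x,w)$ belongs to $\mathcal L_{t,B}$. Also $h=X_B^TX_Bx-w$. By (C.1),
$$\rho_{t-1}\le\operatorname{dist}(x,Y_{t-1,B})+\rho_t+\varepsilon\le C(\rho_t+\varepsilon),$$
with $C$ independent of $c_1$. Iterating gives
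$$1=\rho_0\le(2C)^D\varepsilon=(2Ce^{-1/c_1})^D.$$
This is false for small $c_1$. Theorem 1 follows. ∎

### D Estimates in the Spiked Case

#### D.1 First properties

Take $D=\lfloor L/(100\log L)\rfloor$ and, with $C_1$ a large constant,
$$\eta=e^{-L/2},\qquad\kappa=\eta Nr,\qquad J=\lceil C_1D^2S/\kappa\rceil,\qquad\Delta=D^2\eta r.$$
Since $r/N\le S/N^2\le e^{-L}$, we have
$$\kappa\ge\sqrt N,\qquad(Jr^2+\kappa)/N\le C\Delta. \tag{D.1}$$

A *schedule* is a sequence $(G_w)_{w\le D^2}$ of sets of at most $m$ rows. For a fixed schedule, modify the algorithm so that in window $w$ it receives a zero row whenever it asks for a row outside $G_w$. Its transcript lists the prescribed sets and the states, and takes at most $2^{D^2S}$ values. The original run agrees with the modified run for the schedule it actually uses.

In case (b) there is one schedule. In case (a) there are at most $2^{MD^2}\le e^{\kappa/2}$, because $\kappa\ge e^{L/2}N$. We may therefore fix the schedule, provided our failure probabilities are of order $e^{-\kappa}$.

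From now on, the heavy set $\mathcal H$, the classes $I$ and their neighbourhoods are defined using all $D^2$ windows. Locality holds for these classes at every time $t$.

Let $\mathcal E_0$ be the event that $\|Z\|,\|U\|,\|V\|\le C$, and that
$$\|X_R\|^2\le1+\frac1{2C_0}\quad\text{for all }|R|\le3\delta N, \tag{D.2}$$
$$\|U_I\|^2\le\frac CN\Big(|I|\log\frac{eM}{|I|}+r+\sqrt N\Big)\quad\text{for all sets }I.$$
The Gaussian norm bound and a union bound give the last line. They also give $\|Z_R\|\le1+C\sqrt{\delta\log(1/\delta)}$ for all $|R|\le3\delta N$. These two estimates imply (D.2) when $\delta$ is small and $L$ is large. Thus $\mathbb P(\mathcal E_0^c)\le Ce^{-\sqrt N}$. On $\mathcal E_0$, for every schedule, concavity of the logarithm gives
$$\sum_{\text{classes }I}\|U_I\|^2\le C\log(eQ)+CQ(r+\sqrt N)/N\le CL. \tag{D.3}$$

We say that a statement about a fixed schedule holds *typically* if the probability that it fails while $\mathcal E_0$ occurs is at most $Ce^{-\kappa}$.

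Put $\theta'=\theta/(1+\theta)$ and
$$K_R:=\big((1+\theta|R|/N)\,\mathrm{Id}-\theta'X_R^TX_R\big)^{-1}.$$
If $X_R$ violates the bound in (D.2), set $K_R=0$ instead. In either case $\|K_R\|\le2(1+\theta)$.

#### D.2 Posterior identities

**Lemma 3.** *Fix $R$ with $|R|\le3\delta N$. Let $E\subset\mathbb R^M$ and $F\subset\mathbb R^N$ be subspaces of dimension at most $Jr$ that are functions of $X$. Typically,*
$$|P_E(U-\sqrt\theta ZV)|^2+|P_E((1+\theta)U-\sqrt\theta XV)|^2\le C\Delta, \tag{D.4}$$
$$|P_F(V-\sqrt\theta K_RZ_{-R}^TU_{-R})|^2\le C\Delta. \tag{D.5}$$

*Proof.* Define
$$\Xi=V-\sqrt\theta Z^TU=V(\mathrm{Id}+\theta U^TU)-\sqrt\theta X^TU,$$
$$\Xi'=U-\sqrt\theta ZV=U(\mathrm{Id}+\theta V^TV)-\sqrt\theta XV.$$
Complete the square in the joint density of $(U,V,X)$. Given $(X,U)$, the rows of $\Xi$ are independent $\mathcal N(0,(\mathrm{Id}+\theta U^TU)/N)$. The analogous statement holds for $\Xi'$ given $(X,V)$. By (D.1), multiplying either matrix on the left by a bounded $X$-measurable matrix of rank at most $Jr$ typically gives squared norm at most $C\Delta$.

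The function $|U_R^TU_R-(|R|/N)\mathrm{Id}|$ has second moment at most $Cr^2/N$ and is $C$-Lipschitz on $\{\|U\|\le C\}$. Concentration for a Lipschitz extension shows that it is typically at most $C\sqrt\Delta$. The same holds for $|V^TV-\mathrm{Id}|$. Hence
$$(1+\theta)U=\sqrt\theta XV+\Xi'+O(\sqrt\Delta)$$
in Frobenius norm, which proves (D.4). It also gives
$$V-\sqrt\theta Z_R^TU_R=V(\mathrm{Id}+\theta U_R^TU_R)-\sqrt\theta X_R^TU_R=K_R^{-1}V-\frac{\sqrt\theta}{1+\theta}X_R^T\Xi'_R+O(\sqrt\Delta).$$
The left side equals $\sqrt\theta Z_{-R}^TU_{-R}+\Xi$. Multiplying by $P_FK_R$ proves (D.5). ∎

#### D.3 The contribution of one class

For a class $I$ and a time $t$, apply Lemma 1 to the slice. Here $\gamma$ is the law of a *centred* matrix $\xi$ with independent $\mathcal N(0,1/N)$ entries, so the partition does not depend on $U$ or $V$.

A test is a rational $|I|\times N$ matrix $\Theta$ of rank at most $r$, together with a rational number $x$. For a sequence of tests, let $E_l$ be the span of the columns of $\Theta_1,\dots,\Theta_l$, and set
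$$\Gamma=\{\langle\xi,P_{E_{l-1}}^\perp\Theta_l\rangle>x_l\},\qquad q=\max\{\gamma(\Gamma),e^{-N^3}\}.$$
The matrices $P_{E_{j-1}}^\perp\Theta_j$ are mutually orthogonal. The events along a sequence are therefore independent, and (2.3) holds.

Let $P_{t,I}$ be the projection on the column span of the label of the piece containing $X_I$, with $P_{t,I}=0$ on the remainder. Then:

- $P_{t,I}$ has rank at most $Jr$ and is a function of $(\Pi_t,X_{\mathcal N(I)})$;
- $P_{0,I}=0$;
- $P_{t,I}=P_{t-1,I}$ if $I$ is disjoint from $\mathcal G_t$, since the slice is unchanged.

**Lemma 4.** *Let $\psi$ be an $N\times r$ matrix that is a function of $(\Pi_t,X_{-I},U,V)$. Typically, if $|\psi|\le N$, then*
$$\langle U_I,Z_I\psi\rangle\le C\big(|P_{t,I}U_I|^2+|Z_I\psi|^2+\|U_I\|^2|\psi|^2+\Delta\big).$$

*Proof.* Condition on $(X_{-I},U,V)$ and write $P=P_{t,I}$. The slices of the possible transcripts partition the space of values of $X_I$. Put
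$$\Theta_0=\sqrt\theta U_IV^T,\qquad\Theta=(\mathrm{Id}-P)U_I(\sqrt\theta V+\psi)^T,\qquad\ell_\Theta(\xi)=e^{N\langle\xi,\Theta\rangle-N|\Theta|^2/2}.$$
The conditional law of $X_I$ is $\ell_{\Theta_0}\,d\gamma$, and $\ell_{\Theta_0}(X_I)\le e^{CNr}$ on $\mathcal E_0$. The remainders have total $\gamma$-measure at most $2^{D^2S}e^{-\kappa J}$. Since $S\ge Nr$, for large $C_1$ the matrix $X_I$ typically lies in a piece.

On a piece, $\Theta$ is constant, has rank at most $r$, and satisfies $P\Theta=0$. Integrating the tail bound (2.4) gives
$$\mathbb E_\gamma\big[\ell_\Theta\,\mathbf 1_{\langle\xi,\Theta\rangle\le N^2}\mid\text{piece}\big]\le2e^\kappa.$$
The truncation has no effect on $\mathcal E_0\cap\{|\psi|\le N\}$. Sum over all pieces and apply Markov's inequality under $\ell_{\Theta_0}d\gamma$. Typically $\ell_\Theta/\ell_{\Theta_0}\le e^{2\kappa}$ at $X_I$, that is,
$$\langle Z_I,\Theta-\Theta_0\rangle\le\tfrac12|\Theta-\Theta_0|^2+2\kappa/N.$$
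Now $\Theta-\Theta_0=(\mathrm{Id}-P)U_I\psi^T-\sqrt\theta PU_IV^T$. Hence
$$\langle(\mathrm{Id}-P)U_I,Z_I\psi\rangle\le\sqrt\theta\langle PU_I,Z_IV\rangle+C\big(|PU_I|^2+\|U_I\|^2|\psi|^2+\Delta\big).$$
By (D.4), the first term on the right is typically at most $C(|PU_I|^2+\Delta)$. Adding $\langle PU_I,Z_I\psi\rangle\le|PU_I||Z_I\psi|$ completes the proof. ∎

#### D.4 A norm bound

For an epoch $t$ and a class $I\subset\mathcal G_t$, set
$$R_I:=\mathcal H\cup\mathcal G_t\cup\mathcal N(I).$$
This set has at most $3\delta N$ rows, and its complement is a union of classes disjoint from $\mathcal G_t$. The next lemma lets us sum over classes without losing a factor $Q$ at each epoch.

**Lemma 5.** *On $\mathcal E_0$, outside probability $e^{-N}$, the following holds for all schedules, all $t$, and all $f\in\mathbb R^N$, $y\in\mathbb R^M$:*
$$\sum_{I\subset\mathcal G_t}\big|X_IK_{R_I}(f+Z_{-R_I}^Ty_{-R_I})\big|^2\le CL^4(|f|^2+|y|^2). \tag{D.6}$$

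*Proof.* Condition on $U,V$ with bounded norms. Fix the schedule, $t$ and a unit vector $(f,y)$. Let $K'_I$ be $K_{R_I}$ with the term $X_I^TX_I$ omitted from its definition, and put
$$\Phi_I=K'_I(f+Z_{-R_I}^Ty_{-R_I}).$$
The resolvent identity gives $X_IK_{R_I}=(\mathrm{Id}+\theta'X_IK_{R_I}X_I^T)X_IK'_I$, and the first factor is bounded. By (D.3), $\sum_I|U_IV^T\Phi_I|^2\le CL$. It remains to bound $\sum_I|Z_I\Phi_I|^2$.

The vector $\Phi_I$ depends only on $Z_{-I}$. It is bounded and $C$-Lipschitz on the closed convex set where $\|Z_{-I}\|\le C$ and $X_{R_I\setminus I}$ satisfies (D.2). Extend it to all $Z_{-I}$ by composing with the projection on this set.

For a fixed unit vector $(e_I)_I$, let $\Psi(Z)$ be the matrix with row blocks $e_I\Phi_I^T$ and all other rows zero. It is bounded and $C$-Lipschitz. Its Jacobian has trace zero, because block $I$ does not depend on $Z_I$. Each $\nabla\Phi_I$ has rank at most $N$, so $|\nabla\Psi|^2\le CN$.

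For a small constant $c$, the map $Z\mapsto Z-c\Psi(Z)$ is a bi-Lipschitz bijection. Expanding the logarithm shows that its Jacobian determinant is at least $\exp(-c^2|\nabla\Psi|^2)\ge e^{-CN}$. The change of variables formula, which is the finite-dimensional case of Ramer's identity [18], reads
$$1=\mathbb E\Big[\det(\mathrm{Id}-c\nabla\Psi)\,e^{cN\langle Z,\Psi\rangle-c^2N|\Psi|^2/2}\Big].$$
Therefore
$$\mathbb P\Big(\sum_I\langle e_I,Z_I\Phi_I\rangle>x\Big)\le e^{CN-cNx}.$$
On $\mathcal E_0$, this sum is bilinear in $(e_I)$ and $(f,y)$. Take $x$ to be a large multiple of $L^2$. A union bound over $1/4$-nets of the two spheres, the $D$ epochs and at most $2^{MD^2}$ schedules proves (D.6). ∎

### E Forward Induction in the Spiked Case

We prove (3.4). Fix a schedule, assume $\mathcal E_0$ and (D.6), and define
$$\beta_t:=\sum_I|P_{t,I}U_I|^2,\qquad\text{so that }\beta_0=0.$$
We invoke Lemmas 3 and 4 at most $CDQ$ times and assume that all their conclusions hold.

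Fix $t\ge1$. For each class $I\subset\mathcal G_t$, let
$$e_I=P_{t,I}U_I,\qquad\psi_I=K_{R_I}X_I^Te_I,\qquad\omega=\sum_{I\subset\mathcal G_t}|e_I|^2.$$
Apply (D.4) to the range of $P_{t,I}$, and (D.5) to its image under $X_I^T$. This gives
$$|e_I|^2=\langle e_I,U_I\rangle=\theta'\langle U_{-R_I},Z_{-R_I}\psi_I\rangle+O(\sqrt\Delta\,|e_I|).$$
For a class $B$ disjoint from $\mathcal G_t$, let $\psi^B$ be the sum of the $\psi_I$ with $B\cap R_I=\emptyset$. Summing over $I$,
$$\omega\le\theta'\sum_B\langle U_B,Z_B\psi^B\rangle+C\sqrt{Q\Delta\omega}. \tag{E.1}$$

Each $\psi_I$ is a function of $(\Pi_t,X_{R_I},U)$. Hence $\psi^B$ is a function of $(\Pi_t,X_{-B},U)$, as Lemma 4 requires.

Take adjoints in (D.6), one column at a time. The case $y=0$ gives $|\psi^B|^2\le CL^4\omega$ for every $B$; in particular $|\psi^B|\le N$. The case $f=0$ gives $\sum_B|Z_B\psi^B|^2\le CL^4\omega$. With (D.3),
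$$\sum_B\big(|Z_B\psi^B|^2+\|U_B\|^2|\psi^B|^2\big)\le CL^5\omega.$$
Apply Lemma 4 to $L^{-6}\psi^B$, and recall that $P_{t,B}=P_{t-1,B}$. Inequality (E.1) becomes
$$\omega\le CL^6(\beta_{t-1}+Q\Delta)+CL^{-1}\omega+C\sqrt{Q\Delta\omega}.$$
Since $\beta_t\le\beta_{t-1}+\omega$, for large $L$ we obtain
$$\beta_t+Q\Delta\le L^7(\beta_{t-1}+Q\Delta). \tag{E.2}$$

It remains to compare the output with $\beta_D$. Let $\psi=K_{\mathcal H}WW^TV$, which is a function of $(\Pi_D,X_{\mathcal H},V)$. Apply (D.5) with $R=\mathcal H$ and $F$ the range of $W$:
$$|W^TV|^2\le\sqrt\theta\sum_I\langle U_I,Z_I\psi\rangle+C\sqrt\Delta\,|W^TV|.$$
By (D.3), $\sum_I(|Z_I\psi|^2+\|U_I\|^2|\psi|^2)\le CL|W^TV|^2$. Apply Lemma 4 to $L^{-6}\psi$ and then use (E.2). With (2.1),
$$|W^TV|^2\le L^7(\beta_D+Q\Delta)\le L^{7D+7}Q\Delta\le L^{8D+9}e^{-L/2}r\le e^{-L/3}r.$$

After the union bound over schedules, the total failure probability is at most
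$$Ce^{-\sqrt N}+e^{-N}+CDQe^{-\kappa/2}\le e^{-N^{1/3}}.$$
This proves (3.4). ∎

### F Overlaps with the Singular Vectors

We deduce (3.5). Given $X$, let $O$ and $O'$ be the reflections along its $k$-th left and right singular vectors. Then $OXO'=X$, so the conditional law of $(U,V)$ is invariant under $(U,V)\mapsto(OU,O'V)$. It follows that $\mathbb E[VV^T\mid X]$ is diagonal in the basis $(v_k)$. Since $W$ is a function of $X$,
$$\mathbb E|W^TV|^2=\mathbb E\sum_k|W^Tv_k|^2\,|V^Tv_k|^2. \tag{F.1}$$

Outside probability $Ce^{-c\zeta^2N}$, we have $\|U\|\le C$ and $\|Z\|\le1+\sqrt{M/N}+\zeta/2$. On this event, the inequality
$$\sigma_k\le\|Z\|+\sqrt\theta\,\|U\|\,|V^Tv_k|$$
shows that $|V^Tv_k|\ge c\zeta$ for each index $k$ in (3.5).

By (3.4) and the bounded moments of $\|V\|$, the left side of (F.1) is at most $Cre^{-L/3}$. On the exceptional event we use $\sum_k|W^Tv_k|^2=r$. This gives (3.5) and completes the proof of Theorem 2. ∎
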